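# Competitive Facility Location with Concave Market Expansion from Zero: A Square-Root Approximation Whose Exponent Is Optimal under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the logit maximum capture problem with market expansion, introduced by Le, Mai, Duong and Ha (2024), can be approximated in polynomial time when at most $C$ facilities may be opened. That paper states a $(1-1/e)$ greedy guarantee for concave expansion functions such as $t/(t+a)$ and $1-e^{-t}$. We show that greedy can obtain only an $O(1/C)$ fraction of the optimum for these functions, and we determine what can be guaranteed instead. For every nondecreasing concave expansion function $g$ and nonnegative initial consumer surplus, we give an algorithm with ratio $\Omega(C^{-1/2})$. Under the randomized Exponential Time Hypothesis (ETH), the exponent $1/2$ is optimal for each such $g$ with $g(0)=0$ and $0<g'(0)<\infty$. For logistic expansion with rational slope $\alpha\in(1,2]$ and arbitrarily weak competitors, the optimal exponent under the same hypothesis is $1-1/\alpha$. For $\alpha>2$ it lies between $1-1/\alpha$ and $(\alpha-1)^2/\alpha$. The lower bounds use general, non-geometric utilities and only the cardinality constraint.

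## 1 Introduction

In the maximum capture problem, a firm opens at most $C$ facilities in a market with an incumbent, and customers choose according to a multinomial logit model. If total demand is fixed, captured demand is monotone and submodular. The greedy algorithm then obtains a $1-1/e$ fraction of the optimum.

Le, Mai, Duong and Ha (2024) let the market size depend on consumer surplus through an expansion function $g$, and they add consumer surplus to the objective. They state that the greedy guarantee extends to the usual concave choices of $g$. For logistic $g$ they propose a mixed-integer linear approximation. This raises the question of what a polynomial-time algorithm can guarantee in their model.

The question is most delicate for a market that starts from zero, as the market for a new technology does. A first facility wins a small share of a small market. A second one nearly doubles both the share and the market, so captured demand initially grows quadratically. It later saturates. Facilities are therefore complements at first and substitutes afterwards, even when $g$ is concave.

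We determine the cost of this complementarity, up to a factor $C^\eta$ for any $\eta>0$. Our **contributions** are as follows.

- **Failure of greedy.** For every concave $g$ with $g(0)=0$ and $0<g'(0)<\infty$, the worst-case ratio of greedy is at most $2/C$. Corollary 1 of Le et al. therefore does not hold as stated. The cause is a reversed inequality in a hypothesis.
- **An algorithm.** We run greedy on a family of submodular surrogates, each anchored at one location. This gives the ratios in the table below.
- **Lower bounds.** Under randomized ETH, the exponents in the first two rows are optimal for each fixed $g$. The hard instances have general utilities and a zero or small customer-centric weight. In the logistic case they have weak competitors.

| Expansion function | Ratio achieved | Ratio impossible under randomized ETH |
|---|---|---|
| Concave, $g(0)=0$, $0<g'(0)<\infty$, initial surplus $\ge0$ | $C^{-1/2}/120$ | $C^{-1/2+\eta}$ |
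| Logistic, rational slope $1<\alpha\le2$ | $C^{-(1-1/\alpha)}/120$ | $C^{-(1-1/\alpha)+\eta}$ |
| Logistic, rational slope $\alpha>2$ | $\Omega(C^{-(\alpha-1)^2/\alpha})$ | $C^{-(1-1/\alpha)+\eta}$ |

**Paper Outline.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the greedy example and the algorithm. Section 5 presents the lower bound, and Section 6 concludes. The proofs are in the appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$. The degree of a polynomial is its total degree. A polynomial *vanishes to order $>r$* at $x$ if its Taylor expansion at $x$ has no term of degree at most $r$.

## 2 Literature Review

The logit maximum capture problem goes back to Benati and Hansen (2002). Its concavity and submodularity underlie both exact and heuristic methods (Ljubić and Moreno, 2018; Dam et al., 2022). Market expansion was studied by Aboolian et al. (2007) and Lin et al. (2022), and the model considered here is that of Le et al. (2024). We know of no published polynomial-factor hardness result for it.

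For sums of concave functions of coverage counts, optimal constant ratios are known (Feige, 1998; Barman et al., 2021). Those results do not apply to rewards that begin quadratically.

The closest algorithmic precedent is the $k^{-1/2}$-approximation for $k$-sparse principal component analysis of Chan et al. (2015), which guesses one column of the matrix. Our anchors follow that idea, with additional steps to handle saturation and other exponents. Their hardness results exclude constant factors under the Small-Set Expansion Hypothesis. They also explain why hardness for densest subgraph transfers poorly to positive semidefinite objectives: the diagonal terms give every solution a large value. The same obstacle arises here, since every facility earns something on its own. Laekhanukit et al. (2026) use a related gap problem for densest subhypergraph, with constant gaps. Matching our algorithm requires a polynomial gap with the exact exponent.

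Our reduction builds on several known ideas.

- Subexponential reductions with agreement tests give nearly optimal gaps for constraint satisfaction (Dinur and Manurangsi, 2018).
- The algebraic encoding of 3SAT is of a standard type (Polishchuk and Spielman, 1994; Ben-Sasson and Sudan, 2008).
- Gluing polynomials that agree on intersections of hyperplanes is part of the test of Raz and Safra (1997).
- Lemma 4 adapts the differential-equation argument of Kalev and Ta-Shma (2022), who build on Kopparty (2015).
- Lemma 5 uses the duality between powers of linear forms and differential operators (Emsalem and Iarrobino, 1995).

Agreement tests assume one polynomial per hyperplane, which a cardinality constraint cannot enforce. The main new step is a definition of the customers that makes this assumption unnecessary.

## 3 Problem Formulation

There are $m$ candidate locations and $N$ customer types. Type $n$ has maximum demand $q_n\ge0$, competitor attraction $U_n>0$ and customer-centric weight $w_n\ge0$. Location $i$ has attraction $V_{ni}\ge0$ for this type. Put $s_n(S)=\sum_{i\in S}V_{ni}$. The problem is

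$$
\max_{S\subseteq[m],\ |S|\le C}\ \mathcal F(S)=\sum_{n\in[N]}\Psi_n(s_n(S)),\tag{ME-MCP}
$$

where

$$
\Psi_n(s)=q_n\,g(\log(U_n+s))\,\frac{s}{U_n+s}+w_n\log\Big(1+\frac{s}{U_n}\Big).
$$

We denote the optimal value by $\mathrm{OPT}$. The objective of Le et al. equals $\mathcal F$ plus the constant $\sum_n w_n\log U_n$. Our guarantees carry over whenever this constant is nonnegative, and our lower bounds hold on instances where it is zero.

We consider two settings. In each, $g$ is fixed and the other data form the input.

- **Concave setting.** The function $g:[0,\infty)\to[0,1]$ is nondecreasing and concave. All $U_n\ge1$, so the initial surplus $\log U_n$ is nonnegative. Here we set $\alpha=2$.
- **Logistic setting.** We have $g(t)=1/(1+e^{-\alpha(t-\beta)})$ with rational $\alpha>1$, and the $U_n>0$ are arbitrary.

If $g(\log U_n)$ is bounded below by a positive constant, replacing $g$ by $1$ already gives a constant ratio. Our interest is in markets with no such bound. The algorithm uses only the following property.

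**Lemma 1.** *In both settings, $\Psi_n(0)=0$, $\Psi_n$ is nondecreasing, and $\Psi_n(s)/s^\alpha$ is nonincreasing for $s>0$.*

## 4 Greedy and Anchored Greedy

### 4.1 The Greedy Algorithm

Theorem 1 of Le et al. asserts that $\Psi_n$ is concave when $g$ is nondecreasing and concave with $g(0)-g'(0)\le0$. Their greedy guarantee is deduced from it. The proof, however, uses $g'(0)-g(0)\le0$. This reversed condition excludes both $t/(t+a)$ and $1-e^{-t}$. For example, $g(t)=1-e^{-t}$ with $U_n=q_n=1$ and $w_n=0$ gives $\Psi_n(s)=(s/(1+s))^2$, which is strictly convex on $[0,1/2)$.

**Proposition 1.** *In the concave setting, suppose $g(0)=0$ and $0<g'(0)<\infty$. For every $C$, the infimum over instances of the ratio obtained by greedy on $\mathcal F$ is at most $2/C$.*

### 4.2 Anchored Surrogates

We may assume that $C<m$ and that every type has a positive attraction. Let $\psi_n(u)=\Psi_n(u^{1/\alpha})$. Let $u_n^-$ be the smallest positive value of $V_{ni}^\alpha$, and let $u_n^+=s_n([m])^\alpha$. Define $\chi_n(0)=0$ and, for $u>0$,

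$$
\chi_n(u)=\min\big\{\psi_n(a)(1+u/a):\ a=2^ju_n^-\le u_n^+,\ j=0,1,\dots\big\}.
$$

This function is concave and nondecreasing. It is within a factor $3$ of $\psi_n$ on $[u_n^-,u_n^+]$.

> **Anchored Greedy**
>
> **Step 1.** Run $C$ greedy steps on $G_0(S)=\sum_n\chi_n\big(\sum_{i\in S}V_{ni}^\alpha\big)$ to obtain $S_0$. Put $u_n=\sum_{i\in S_0}V_{ni}^\alpha$ and $\tilde\chi_n(u)=\chi_n(u_n+u)-\chi_n(u_n)$.
>
> **Step 2.** Let $\lambda=C^{1/\alpha}$. For each $i\notin S_0$, run $C$ greedy steps from the empty set on
> $$G_i(S)=\sum_n\tilde\chi_n\big((\lambda V_{ni})^{\alpha-1}s_n(S)\big)$$
> to obtain $S_i$.
>
> **Step 3.** Among $S_0$ and the sets $S_i$, return one with the largest value of $\mathcal F$.

Step 1 collects the value that facilities earn without complementing each other. Step 2 looks for facilities that reinforce each other among the customers of the anchor $i$.

**Theorem 1.** *Let $\kappa=\max\{1,\alpha-1\}$. In both settings, Anchored Greedy returns a set of value at least*

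$$
\frac{\mathrm{OPT}}{15\cdot2^{\alpha+\kappa}\,C^{\kappa(1-1/\alpha)}}.
$$

*In the concave setting this equals $\mathrm{OPT}/(120\sqrt C)$. The algorithm uses polynomially many arithmetic operations and evaluations of $g$, logarithms and powers.*

We have not optimized the constant.

## 5 The Lower Bound

Randomized ETH implies that no bounded-error randomized algorithm decides 3SAT with $\nu$ clauses in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). This is the only complexity assumption we use.

**Theorem 2.** *Assume randomized ETH. Fix $g$ either in the concave setting with $g(0)=0$ and $0<g'(0)<\infty$, or in the logistic setting. For every $\eta>0$, no randomized polynomial-time algorithm for (ME-MCP) achieves ratio $\Omega(C^{-(1-1/\alpha)+\eta})$ with probability at least $2/3$.*

*This holds even when all $V_{ni}>0$, all $q_n=1$, and the weights $w_n$ are all $0$ or all $1/C$. The instances have $U_n=1$ in the concave setting and $U_n=\Theta(C^{-1/\alpha})$ in the logistic setting.*

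To see where the exponent comes from, suppose that a customer is saturated by $D$ facilities and that the optimum saturates every customer it touches. Opening facilities with disjoint customers loses a factor $D^{\alpha-1}$. Saturating only the customers of a single location loses a factor $C/D$. At $D=C^{1/\alpha}$, both losses equal $C^{1-1/\alpha}$. The next theorem produces instances in which it is hard to do substantially better.

**Theorem 3.** *Fix a rational $A>1$ and $\varepsilon\in(0,1)$. A randomized algorithm running in time $2^{o(\nu)}$ maps a 3-CNF formula with $\nu$ clauses to a prime $p=\nu^{\Theta(1)}$, an integer $T$ and an indexed family of $T$-element sets. With $k=\lceil p^A\rceil$, the following holds with probability $1-o(1)$.*

1. *If the formula is satisfiable, there are $k$ sets such that at least $pT/2$ elements each belong to at least $k/(2p)$ of them.*
2. *If it is unsatisfiable, then for any choice of at most $k$ sets, one can delete at most $p^{\varepsilon-1}T$ elements from each so that no element remains in more than $p^\varepsilon$ of them.*

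The rest of this section gives the construction.

### 5.1 Parameters and Algebraic Encoding

Fix the constants

$$
d_0=\lceil A\rceil+4,\quad B=\lceil(d_0+5)/\varepsilon\rceil,\quad d'=\lceil2AB\rceil+2,\quad d=2d',\quad r=5d.
$$

Let $c\ge4$ be the least power of two with $c^d\ge4\nu$. Choose a prime $p\in[c^B,2c^B]$, and put

$$
\mathbb F=\mathbb F_p,\quad \delta=4dc,\quad L=\lceil\sqrt c\,\rceil,\quad R=r(d'-1)(L-1).
$$

We write points of $\mathbb F^d$ as $x=(x',x'')$, with two blocks of length $d'$.

**Lemma 2.** *In time polynomial in $\nu$ one can construct a system that is solvable if and only if the formula is satisfiable. Its unknowns are $h=O(\log c)$ polynomials $P_1,\dots,P_h$ on $\mathbb F^d$ of degree at most $\delta$. It has $O(\log c)$ constraints, each required to hold at every $x\in\mathbb F^d$, of two kinds:*

- *local constraints $\Phi(x,P_1(x),\dots,P_h(x))=0$, whose left side is a polynomial of degree at most $4\delta$ for every choice of the unknowns;*
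- *copy constraints $P_j(x)=P_{j'}(\sigma x)$, where $\sigma(x',x'')=(x'',x')+b$ for some $b\in\mathbb F^d$.*

We take $\nu$ large enough that

$$
k\le L^{d'-1},\qquad r\le R,\qquad h(R+1)\le\delta,\qquad \delta^{d_0+4}\le p^\varepsilon.\tag{1}
$$

### 5.2 Hyperplanes and Labels

Choose distinct vectors $(a_{i2},\dots,a_{id'})\in\{0,\dots,L-1\}^{d'-1}$ for $i\in[k]$. Choose $a_i''\in\mathbb F^{d'}$ independently and uniformly. Define

$$
\ell_i(x)=x_1+\sum_{j=2}^{d'}a_{ij}x_j+a_i''\cdot x'',\qquad H_i=\ker\ell_i.
$$

**Lemma 3.** *With probability $1-o(1)$, both of the following hold.*

*(a) Any three of the forms $\ell_i$ are linearly independent.*

*(b) For each $\sigma$ in the system, a nonzero polynomial of degree at most $\delta$ vanishes on $H_i\cap\sigma^{-1}H_i$ for fewer than $\delta^{d_0+1}$ indices $i$.*

Every polynomial of degree at most $\delta$ has a unique expansion $\sum_j\ell_i^{\,j}f_j(x_2,\dots,x_d)$ with $\deg f_j\le\delta-j$. We call the $f_j$ its *coefficients*. A *label* is a pair $(i,P)$, where $P$ is an $h$-tuple of polynomials of degree at most $\delta$, such that:

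- in the expansion of each component, $f_j=0$ for $j>R$;
- $P$ satisfies each local constraint on $H_i$ and each copy constraint on $H_i\cap\sigma^{-1}H_i$.

The second condition depends only on the restriction of $P$ to $H_i$.

For $x\in\mathbb F^d$, let $I_x$ be the ideal generated by $\{\ell_i^{R+1}:x\in H_i\}$. The family in Theorem 3 has one set for each label $(i,P)$, namely

$$
\{(x,\ P\bmod I_x):x\in H_i\},\tag{2}
$$

where reduction is componentwise. Each set has $T=p^{d-1}$ elements.

### 5.3 Controlling Overlaps

Two labels share an element when they have the same local data at a point. The next lemma shows that, within a short list of polynomials, local agreement usually forces agreement on a whole subspace.

**Lemma 4.** *Consider a list of at most $\delta^d$ pairs $(H,f)$, where $H$ is a linear hyperplane of $\mathbb F^d$ and $\deg f\le\delta$. There are polynomials $Z_{H,f}(x,\xi)$ of degree at most $\delta^2$, not identically zero on $H\times H$, with the following property.*

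*Let $(H,f)$ and $(\bar H,\bar f)$ be in the list, let $W=H\cap\bar H$, and let $x\in W$. Suppose that neither $Z_{H,f}(x,\cdot)$ nor $Z_{\bar H,\bar f}(x,\cdot)$ is identically zero on $W$. If $(f-\bar f)|_W$ vanishes to order $>r$ at $x$, then $f=\bar f$ on $W$.*

A solution may choose many labels on the same hyperplane. If (2) recorded only Taylor expansions of order $R$, labels that differ only in their last coefficient $f_R$ could overlap heavily. Reduction modulo $I_x$ keeps enough additional information to prevent this.

**Lemma 5.** *Let $x\in H_i$ and $0\le j\le R$. If $\ell_i^{\,j}E\in I_x$ for a polynomial $E$, then $E|_{H_i}$ vanishes to order $>r$ at $x$.*

After the exceptional points of Lemma 4 are deleted, labels sharing an element lie on distinct hyperplanes, and many of them glue to one global tuple. For an unsatisfiable formula, that tuple can pass the checks on only a few hyperplanes. This gives Theorem 3.

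## 6 Conclusion

For concave market expansion from zero with finite positive initial slope, greedy can lose a factor of order $C$. Anchored Greedy loses $O(\sqrt C)$, and under randomized ETH no polynomial-time algorithm has a smaller exponent. For logistic expansion with rational slope $\alpha\in(1,2]$ and unrestricted competitors, the corresponding exponent is $1-1/\alpha$.

We have not determined the exponent for $\alpha>2$. For the slope $\alpha=5$ used by Le et al., our bounds place it between $4/5$ and $16/5$. In the hard instances $C$ is much smaller than $m$ and the utilities are not geometric. Our results therefore do not determine the best ratio in terms of $m$, or for utilities given by distances in the plane.

# Appendix

## A Deferred Proofs

We use two standard facts about polynomials of degree $\Delta<p$ on a vector space over $\mathbb F_p$. A nonzero one vanishes on at most a $\Delta/p$ fraction of the points (Schwartz–Zippel). One that vanishes on a hyperplane is divisible by the form defining that hyperplane. In particular, a nonzero one vanishes on at most $\Delta$ distinct hyperplanes.

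### A.1 Proof of Lemma 1

The first two claims are immediate. A nonnegative concave function of $s\ge0$, divided by $s$, is nonincreasing. This handles the logarithmic term, since $\alpha>1$.

In the concave setting, the same fact applies to each of the factors $g(\log(U_n+s))$ and $s/(U_n+s)$. Their product divided by $s^2$ is therefore nonincreasing.

In the logistic setting, the first term of $\Psi_n(s)$ divided by $s^\alpha$ equals

$$
q_n\frac{(1+U_n/s)^{\alpha-1}}{(U_n+s)^\alpha+e^{\alpha\beta}},\tag{3}
$$

which is nonincreasing. ∎

### A.2 Proof of Proposition 1

Take $U_n=1$ and $w_n=0$. Let $\varphi(s)=g(\log(1+s))\,s/(1+s)$, so that $\varphi(s)=(g'(0)+o(1))s^2$ as $s\to0$.

There are $2C$ locations. Each of the first $C$ has attraction $\zeta>0$ for one common type with $q_n=1$. Each of the other $C$ has attraction $\zeta$ for its own private type with $q_n=2$. All remaining attractions are zero.

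As long as greedy has used only the second group, a location in the first group gains $\varphi(\zeta)$ and an unused one in the second gains $2\varphi(\zeta)$. Greedy therefore returns the second group. Its ratio is at most $2C\varphi(\zeta)/\varphi(C\zeta)$, which tends to $2/C$ as $\zeta\to0$. ∎

### A.3 Proof of Theorem 1

By Lemma 1, $\psi_n$ is nondecreasing and $\psi_n(u)/u$ is nonincreasing. Hence $\psi_n(u)\le\psi_n(a)(1+u/a)$ for all $a>0$, which gives $\psi_n\le\chi_n$. Choosing $a\le u<2a$ in the definition gives

$$
\chi_n(u)\le3\psi_n(u)\qquad\text{for }u\in\{0\}\cup[u_n^-,u_n^+].
$$

The minimum defining $\chi_n$ has polynomially many terms, so the operation count is polynomial.

Each $\tilde\chi_n$ is concave and nondecreasing, with $\tilde\chi_n(0)=0$ and $\tilde\chi_n\le\chi_n$. Consequently,

$$
\min\{1,\mu\}\,\tilde\chi_n(u)\le\tilde\chi_n(\mu u)\le\max\{1,\mu\}\,\tilde\chi_n(u)\qquad(\mu\ge0).\tag{4}
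$$

The functions $G_0$ and $G_i$ are monotone and submodular, and they vanish on the empty set. Greedy has ratio $1-1/e$ for such functions under a cardinality constraint (Nemhauser et al., 1978). Let $\mathrm{ALG}$ be the value returned.

**The surrogates are small.** Since $\sum_{i\in S_0}V_{ni}^\alpha\le s_n(S_0)^\alpha$, we have $G_0(S_0)\le3\,\mathrm{ALG}$. The final marginal gain of any $i\notin S_0$ is at most each of the $C$ greedy gains. Thus

$$
\sum_n\tilde\chi_n(V_{ni}^\alpha)\le\frac{3\,\mathrm{ALG}}{C}\qquad(i\notin S_0).\tag{5}
$$

Next, $(\lambda V)^{\alpha-1}s\le\max\{s^\alpha,CV^\alpha\}$. By (4) and (5),

$$
G_i(S_i)\le\sum_n\chi_n\big(s_n(S_i)^\alpha\big)+C\sum_n\tilde\chi_n(V_{ni}^\alpha)\le6\,\mathrm{ALG}.
$$

The greedy guarantee now gives

$$
G_i(S)\le10\,\mathrm{ALG}\qquad(i\notin S_0,\ |S|\le C).\tag{6}
$$

**Comparison with the optimum.** Let $S^*$ be optimal, and put

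$$
O=S^*\setminus S_0,\qquad s_n=s_n(O),\qquad Y=\sum_n\tilde\chi_n(s_n^\alpha),\qquad\theta=\frac{\lambda}{2C}\le\frac12.
$$

Fix $n$ with $s_n>0$. For $i\in O$, let $\rho_i=V_{ni}/s_n$ and $y_i=\min\{1,\lambda\rho_i\}$. Then

$$
y_i\ge\lambda\rho_i-C\rho_i^\alpha,\qquad y_i^{\alpha-1}\ge y_i^\kappa\ge\theta^{\kappa-1}(y_i-\theta).
$$

The first inequality follows by separating the cases $\lambda\rho_i\le1$ and $\lambda\rho_i>1$. The last follows by separating $y_i\ge\theta$ and $y_i<\theta$. Since $\sum_i\rho_i=1$ and $|O|\le C$,

$$
\sum_{i\in O}y_i^{\alpha-1}\ge\theta^{\kappa-1}\Big(\lambda-C\theta-C\sum_{i\in O}\rho_i^\alpha\Big)\ge C\Big(\theta^\kappa-\sum_{i\in O}\rho_i^\alpha\Big).
$$

Applying (4) twice gives

$$
\sum_{i\in O}\tilde\chi_n\big((\lambda V_{ni})^{\alpha-1}s_n\big)\ge\tilde\chi_n(s_n^\alpha)\sum_{i\in O}y_i^{\alpha-1}\ge C\Big(\theta^\kappa\tilde\chi_n(s_n^\alpha)-\sum_{i\in O}\tilde\chi_n(V_{ni}^\alpha)\Big).
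$$

The outer inequality also holds when $s_n=0$. Summing over $n$ and using (5) and (6), we obtain $10C\,\mathrm{ALG}\ge C(\theta^\kappa Y-3\,\mathrm{ALG})$. Hence $Y\le13\theta^{-\kappa}\mathrm{ALG}$.

Finally, $\mathcal F(O)\le\sum_n\chi_n(s_n^\alpha)\le G_0(S_0)+Y$. Lemma 1 gives $\Psi_n(a+b)\le2^\alpha(\Psi_n(a)+\Psi_n(b))$. Therefore

$$
\mathrm{OPT}\le2^\alpha\big(\mathcal F(S_0)+\mathcal F(O)\big)\le2^\alpha(4+13\theta^{-\kappa})\,\mathrm{ALG}\le15\cdot2^\alpha\theta^{-\kappa}\mathrm{ALG}.
$$

Substituting $\theta^{-1}=2C^{1-1/\alpha}$ completes the proof. ∎

### A.4 Proof of Theorem 2

We may assume that $\eta<1$ is rational. Apply Theorem 3, proved in Section A.9, with $A=\alpha/(\alpha-1)$ and $\varepsilon=\eta/\alpha$. If the family has fewer than $k$ sets, report that the formula is unsatisfiable.

Otherwise, create one location per set and one customer type per element. Put

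$$
C=k,\qquad D=k/p,\qquad q_n=1,\qquad\zeta=1/(NCD).
$$

Then $D^{\alpha-1}\ge p$ and $C^{1-1/\alpha}=\Theta(p)$. Let $V_{ni}=1/D$ if element $n$ belongs to set $i$, and $V_{ni}=\zeta$ otherwise. Take $U_n=U$, where $U=1$ in the concave setting and $U=1/D$ in the logistic setting. Take any $w_n\in[0,1/C]$. The instance has size $2^{o(\nu)}$.

Let $\varphi(s)=g(\log(U+s))\,s/(U+s)$. There is a constant $K$, depending only on $g$, such that

$$
\varphi(1/2)\ge1/K,\qquad\varphi(s)\le K\min\{1,s\}^\alpha\quad\text{for }s\ge1/D.
$$

In the concave setting, this follows from $g(\log(3/2))>0$ and $\varphi(s)\le\min\{1,g'(0)s^2\}$. In the logistic setting, it follows from $\varphi(1/2)\ge g(-\log2)/3$, from $\varphi\le1$, and from (3) with $s\ge U$.

For a feasible $S$, let $j_n$ be the number of chosen sets that contain $n$, and define

$$
M(S)=\sum_n\min\{1,j_n/D\}^\alpha.
$$

If $j_n\ge1$, then $1/D\le s_n(S)\le2j_n/D$. If $j_n=0$, then $\varphi(s_n(S))\le Ds_n(S)\le1/N$. The logarithmic terms sum to at most $(D/C)\sum_ns_n(S)\le2T$. Hence

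$$
\mathcal F(S)\le2^\alpha KM(S)+3T.\tag{7}
$$

**Satisfiable formula.** Theorem 3 gives $\mathrm{OPT}\ge pT/(2K)$. An algorithm with the stated ratio returns a set of value $\Omega(p^{A\eta}T)$. By (7), this set has $M(S)=\Omega(p^{A\eta}T)$.

**Unsatisfiable formula.** For any feasible $S$, write $j_n=a_n+b_n$, where $a_n$ counts the retained incidences in Theorem 3 and $b_n$ counts the deleted ones. Then $a_n\le p^\varepsilon$, $\sum_na_n\le kT$ and $\sum_nb_n\le kp^{\varepsilon-1}T$. Considering the larger of $a_n$ and $b_n$ gives

$$
M(S)\le\sum_n\Big[\Big(\frac{2a_n}{D}\Big)^\alpha+\frac{2b_n}{D}\Big]\le\frac{2^\alpha p^{\varepsilon(\alpha-1)}pT}{D^{\alpha-1}}+2p^\varepsilon T\le(2^\alpha+2)p^\eta T.
$$

Since $A>1$, computing $M(S)$ within a factor two separates the cases for large $\nu$. This decides 3SAT with bounded error in time $2^{o(\nu)}$, contradicting randomized ETH. ∎

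### A.5 Proof of Lemma 2

Let $\Gamma=\{0,\dots,c-1\}^d\subset\mathbb F^d$, and let $e_j$ denote the $j$-th unit vector. Assign to each clause a distinct point $x\in\Gamma$ whose first coordinate is divisible by four. Place its three literals at $x$, $x+e_1$ and $x+2e_1$, repeating a literal if necessary.

Let $\mu$ be the indicator function of the clause points. Let $\omega:\Gamma\to\{0,1\}$ give, at each literal, the value of the variable that makes it true. Let $\pi$ be a permutation of $\Gamma$ that cycles through the occurrences of each variable and fixes all other points.

The formula is satisfiable exactly when some $f_0:\Gamma\to\mathbb F$ satisfies $f_0\circ\pi=f_0$ and

$$
\mu(x)\prod_{j=0}^2\big(f_0(x+je_1)-\omega(x+je_1)\big)=0\qquad(x\in\Gamma).\tag{8}
$$

Given such an $f_0$, set a variable to true exactly when its value is $1$.

Identify $\Gamma$ with bit strings of length $d\log_2c$. By the theorem of Beneš (1965), we can compute a factorization $\pi=\pi_1\circ\dots\circ\pi_\Lambda$ with $\Lambda=2d\log_2c-1$, where each permutation $\pi_l$ changes at most one prescribed bit. Thus $\pi_l(x)\in\{x-b_l,x,x+b_l\}$ for a fixed vector $b_l$.

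Let $\mu_{lj}$ be the indicator of $\pi_l(x)=x+jb_l$. The condition $f_0\circ\pi=f_0$ is equivalent to the existence of $f_1,\dots,f_\Lambda$ with

$$
f_l(x)=\sum_{j=-1}^1\mu_{lj}(x)f_{l-1}(x+jb_l),\qquad f_\Lambda(x)=f_0(x)\qquad(x\in\Gamma).\tag{9}
$$

Replace each known function on $\Gamma$ by an interpolating polynomial of degree at most $dc$, and regard the $f_l$ as unknown polynomials. For each translate $f(x+b)$ of an unknown in (8) and (9), introduce two unknowns with the copy constraints

$$
f^{(1)}(x)=f\big((x'',x')+b\big),\qquad f^{(2)}(x)=f^{(1)}(x'',x').
$$

These force $f^{(2)}(x)=f(x+b)$, and we substitute $f^{(2)}$ for the translate. Finally, replace each requirement "$E=0$ on $\Gamma$" by the local constraint

$$
E(x)=\sum_{a=1}^dW_a(x)\prod_{j=0}^{c-1}(x_a-j),
$$

with new unknowns $W_a$. For unknowns of degree at most $\delta$, both sides have degree at most $dc+3\delta\le4\delta$.

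Any solution of the system satisfies (8) and (9). Conversely, a satisfying assignment gives interpolants $f_l$ of degree at most $dc$, so each $E$ has degree at most $4dc=\delta$. A polynomial that vanishes on $\Gamma$ has a representation of the displayed form with $\deg W_a\le\deg E$ (Alon, 1999, Theorem 1.1). This gives a solution. ∎

### A.6 Proof of Lemma 3

**(a)** Three uniform vectors of $\mathbb F^{d'}$ are dependent with probability at most $p^{3-d'}$. Since $d'\ge3A+4$, we have $k^3p^{3-d'}=o(1)$.

**(b)** Call points $z_0,\dots,z_{d_0}$ a *frame* for $\sigma$ if the $2d_0+2$ vectors $z_j''$ and $(\sigma z_j)''=z_j'+b''$ are linearly independent. For $y\in\mathbb F^{d_0}$, put

$$
z(y)=z_0+\sum_{j=1}^{d_0}y_j(z_j-z_0).
$$

Uniform random points form a frame with probability at least $1-p^{2d_0+2-d'}=1-o(1)$. If $E\ne0$ has degree at most $\delta$, then $E(z_0)\ne0$ with probability at least $1-\delta/p$. Hence every such $E$ has a frame for which $E\circ z\ne0$.

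Now fix $\sigma$, a frame, and a nonzero polynomial $\bar E$ on $\mathbb F^{d_0}$ of degree at most $\delta$. Call $i$ *fooled* if $\bar E(y)=0$ whenever

$$
\ell_i(z(y))=\ell_i(\sigma z(y))=0.\tag{10}
$$

By the frame condition, the values $\ell_i(z_j)$ and $\ell_i(\sigma z_j)$ are independent and uniform. The two affine functions of $y$ in (10) are therefore independent and uniform. So the events (10) for distinct $y$ are pairwise independent, and each has probability $p^{-2}$.

At least $p^{d_0}/2$ points satisfy $\bar E(y)\ne0$. By Chebyshev's inequality, $i$ is fooled with probability at most $2p^{2-d_0}\le1/(kp)$. The indices are independent, so at least $\delta^{d_0+1}$ of them are fooled with probability at most $p^{-\delta^{d_0+1}}$.

The number of choices of $\sigma$, frame and $\bar E$ is at most

$$
O(\log c)\cdot p^{\,d(d_0+1)+(\delta+1)^{d_0}}=o\big(p^{\delta^{d_0+1}}\big).
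$$

With probability $1-o(1)$, every choice therefore fools fewer than $\delta^{d_0+1}$ indices. If $E$ vanishes on $H_i\cap\sigma^{-1}H_i$, then $E\circ z$ fools $i$. This proves (b). ∎

### A.7 Proof of Lemma 4

Let $y_j(f;x,\xi)$ be the coefficient of $\tau^j$ in $f(x+\tau\xi)$. It has degree at most $\delta$ in $(x,\xi)$. For a polynomial $Q(Y_0,\dots,Y_r)$ of degree at most $\delta$, write

$$
Q[f](x,\xi)=Q\big(y_0(f;x,\xi),\dots,y_r(f;x,\xi)\big).
$$

This has degree at most $\delta^2$.

**Construction.** Requiring $Q[f]$ to vanish on $H\times H$ for every listed pair imposes at most $\delta^d(\delta^2+1)^{2d}=O(\delta^{5d})$ homogeneous linear conditions on $Q$. The number of coefficients of $Q$ is $\binom{\delta+r+1}{r+1}=\Omega(\delta^{5d+1})$. For large $\nu$ there is thus a nonzero solution $Q_0$.

While $Q_l$ is nonconstant, let $j(l)$ be the largest index of a variable that occurs in it, and put $Q_{l+1}=\partial Q_l/\partial Y_{j(l)}$. Since $p>\delta$, each derivative is nonzero. The sequence ends with a nonzero constant.

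Define the *level* of $(H,f)$ as the least $l\ge0$ for which $Q_{l+1}[f]$ is not identically zero on $H\times H$. Put $Z_{H,f}=Q_{l+1}[f]$. Then $Q_0[f],\dots,Q_l[f]$ all vanish on $H\times H$.

**The levels agree.** Take two pairs and a point $x$ as in the statement. For $j\le r$ and $\xi\in W$, we have $y_j(f;x,\xi)=y_j(\bar f;x,\xi)$. If the level $l$ of $(H,f)$ were smaller than that of $(\bar H,\bar f)$, then

$$
Z_{H,f}(x,\xi)=Q_{l+1}[\bar f](x,\xi)=0\qquad\text{for all }\xi\in W,
$$

contrary to the hypothesis. By symmetry, the two pairs have the same level $l$.

**The polynomials agree.** Take $\xi\in W$ with $Z_{H,f}(x,\xi)\ne0$. Put $a(\tau)=f(x+\tau\xi)$ and $\bar a(\tau)=\bar f(x+\tau\xi)$. Since $y_j(f;x+\tau\xi,\xi)=a^{(j)}(\tau)/j!$, we have

$$
Q_l\big(a,a',\dots,a^{(r)}/r!\big)=0,
$$

and the same equation holds for $\bar a$. These are identities of polynomials in $\tau$, because their degrees are at most $\delta^2<p$.

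Suppose that $a\ne\bar a$, and let $\gamma\tau^e$ be the lowest term of $a-\bar a$. Then $r<e\le\delta$. Subtract the two identities and expand $Q_l$ to first order. Variables with index below $j(l)$ contribute terms of order greater than $e-j(l)$. So do products of two differences, since $e-j(l)\ge1$. The coefficient of $\tau^{e-j(l)}$ is therefore

$$
Z_{H,f}(x,\xi)\,\gamma\binom{e}{j(l)},
$$

which is nonzero because $e<p$. This is a contradiction, so $a=\bar a$.

It follows that $Z_{H,f}(x,\xi)\,(f-\bar f)(x+\xi)=0$ for every $\xi\in W$. This product has degree at most $\delta^2+\delta<p$, so it is the zero polynomial on $W$. Its first factor is nonzero. Hence $f=\bar f$ on $x+W=W$. ∎

### A.8 Proof of Lemma 5

Form a list $v_1,\dots,v_R$ containing $r$ copies of each vector

$$
e_s-ae_1,\qquad2\le s\le d',\quad a\in\{0,\dots,L-1\}\setminus\{a_{is}\}.
$$

The form $\ell_i$ is nonzero on every vector in the list. Any other form $\ell_{i'}$ has $a_{i's}\ne a_{is}$ for some $s$, so it vanishes on at least $r$ entries of the list.

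Translation by $x$ fixes $\ell_i$ and every generator of $I_x$. Hence $\ell_i^RE(x+\cdot)\in I_x$. Let $E_e$ be the homogeneous part of $E(x+\cdot)$ of degree $e\le r$. The generators of $I_x$ are homogeneous, so

$$
\ell_i^RE_e=\sum_{i':\,x\in H_{i'}}\ell_{i'}^{R+1}J_{i'},\tag{11}
$$

where each $J_{i'}$ is homogeneous of degree $e-1$, and is zero if $e=0$.

Fix $\xi\in H_i$ and apply the operator $\partial_\xi^{\,e}\partial_{v_1}\cdots\partial_{v_R}$ to (11). For each $i'$, at least $e$ of these directions lie in $H_{i'}$. They are the copies of $\xi$ if $i'=i$, and entries of the list otherwise. These derivatives commute with multiplication by $\ell_{i'}^{R+1}$, and together they annihilate $J_{i'}$. So the right side becomes zero.

The left side becomes

$$
e!\,R!\,E_e(\xi)\prod_{s=1}^R\ell_i(v_s).
$$

Since $p>R\ge e$, we conclude that $E_e(\xi)=0$. This holds for all $\xi\in H_i$ and all $e\le r$, as required. ∎

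### A.9 Proof of Theorem 3

**Running time.** The number of candidate labels is at most

$$
k\,p^{\,h(R+1)(\delta+1)^{d-1}}=2^{O(c^{d-1/2}\log^2c)}=2^{o(\nu)}.
$$

Each can be checked in time polynomial in $\nu$, because $p^d=\nu^{O(1)}$. The ideals $I_x$ have homogeneous generators, so testing membership of a polynomial of degree at most $\delta$ is a linear system of polynomial size. The family (2) can thus be constructed in time $2^{o(\nu)}$.

From now on, assume the conclusions of Lemma 3.

**Satisfiable formula.** Let $P$ solve the system of Lemma 2. For each $i$, expand its components in powers of $\ell_i$ and discard the powers above $R$. The result agrees with $P$ on $H_i$, so it defines a label. It is also congruent to $P$ modulo $I_x$ for every $x\in H_i$.

The element $(x,P\bmod I_x)$ therefore belongs to $|\{i:x\in H_i\}|$ of these $k$ sets. For uniform $x$, the events $x\in H_i$ are pairwise independent, each with probability $1/p$. By Chebyshev's inequality, fewer than $k/(2p)$ of them occur with probability at most $4p/k\le1/2$. Since $p^d=pT$, the first claim follows.

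**Unsatisfiable formula.** Choose at most $k$ labels. Apply Lemma 4 to all pairs $(H_i,f)$ in which $f$ is one of the $h(R+1)$ coefficients of a chosen label $(i,P)$. By (1), there are at most $k\delta\le\delta^d$ such pairs.

Call $x\in H_i$ *bad* for $(i,P)$ if $Z_{H_i,f}(x,\cdot)$ is identically zero on $H_i$ for one of its coefficients $f$. For each $f$ there is some $\xi\in H_i$ for which $Z_{H_i,f}(\cdot,\xi)$ is nonzero on $H_i$. By Schwartz–Zippel and (1), the fraction of bad points is at most

$$
h(R+1)\delta^2/p\le\delta^3/p\le p^{\varepsilon-1}.
$$

From each chosen set, delete the elements over its bad points. Fix an element over a point $x$, and let $\mathcal U$ be the collection of chosen labels that retain it. We show in four steps that $|\mathcal U|\le p^\varepsilon$.

*Step 1: the labels in $\mathcal U$ lie on distinct hyperplanes.* Suppose that $(i,P)$ and $(i,\bar P)$ are distinct members of $\mathcal U$. Take a component in which they differ, and let $j$ be the least index with $f_j\ne\bar f_j$ in that component. The difference of the two components lies in $I_x$. It has the form $\ell_i^{\,j}E$, where $E=f_j-\bar f_j$ on $H_i$.

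By Lemma 5, $(f_j-\bar f_j)|_{H_i}$ vanishes to order $>r$ at $x$. The point $x$ is bad for neither label, so Lemma 4 with $W=H_i$ gives $f_j=\bar f_j$ on $H_i$. But $x_2,\dots,x_d$ are coordinates on $H_i$, so $f_j=\bar f_j$ as polynomials. This is a contradiction.

*Step 2: many of the labels agree pairwise.* Write $H_u$, $\ell_u$ and $P^u$ for the hyperplane, form and tuple of $u\in\mathcal U$. For $u\ne v$, draw an arc $u\to v$ if $Z_{H_u,f_0}(x,\cdot)$ vanishes identically on $H_u\cap H_v$ for the coefficient $f_0$ of some component of $P^u$.

By Step 1 and Lemma 3(a), distinct $v$ give distinct hyperplanes $H_u\cap H_v$ of $H_u$. Each $Z_{H_u,f_0}(x,\cdot)$ is nonzero on $H_u$, so every out-degree is at most $h\delta^2$. Every subgraph of the underlying graph then has a vertex of degree at most $2h\delta^2$. Hence there is an independent set $\mathcal U'$ with

$$
|\mathcal U'|\ge\frac{|\mathcal U|}{2h\delta^2+1}\ge\frac{|\mathcal U|}{\delta^3}.
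$$

For $u,v\in\mathcal U'$, each component of $P^u-P^v$ lies in $I_x$, so it vanishes to order $>R\ge r$ at $x$. On its own hyperplane, each component of a label equals its coefficient $f_0$. Lemma 4 therefore gives $P^u=P^v$ on $H_u\cap H_v$.

*Step 3: these labels glue.* We construct a tuple $P$ of degree at most $\delta$ with $P=P^u$ on $H_u$ for all $u\in\mathcal U'$, one component at a time. Suppose that $P$ already agrees with $u_1,\dots,u_j$, and let $v$ be the next label.

On $H_v$, the difference $P^v-P$ vanishes on the $j$ distinct hyperplanes $H_{u_1}\cap H_v,\dots,H_{u_j}\cap H_v$. It therefore equals $\ell_{u_1}\cdots\ell_{u_j}J$ on $H_v$, where $J$ is a polynomial in $x_2,\dots,x_d$ of degree at most $\delta-j$. If $j>\delta$, then $J=0$. Adding this product to $P$ preserves the earlier agreements and the degree bound, and it gives agreement with $v$.

*Step 4: $\mathcal U'$ is small.* The system has no solution, so $P$ violates some constraint.

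If the constraint is local, its left side is a nonzero polynomial of degree at most $4\delta$ that vanishes on $H_u$ for every $u\in\mathcal U'$. Then $|\mathcal U'|\le4\delta$.

If it is a copy constraint, then $P_j-P_{j'}\circ\sigma$ is a nonzero polynomial of degree at most $\delta$ that vanishes on $H_u\cap\sigma^{-1}H_u$ for every $u\in\mathcal U'$. Lemma 3(b) gives $|\mathcal U'|<\delta^{d_0+1}$.

In both cases, (1) gives $|\mathcal U|\le\delta^3|\mathcal U'|\le\delta^{d_0+4}\le p^\varepsilon$. This proves the second claim. ∎
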